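# The range of secure network codes over a multi-hop relay network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the relays of a network cannot generate random numbers, each hop uses up some of the randomness supplied by the source. We ask how many such relays one symbol from an alphabet of size $d$ can cross before an eavesdropper can recover it with certainty. Consecutive nodes are joined by two edges, each carrying one symbol, and Eve attacks one edge in each layer. Linear codes cross at most $\log_2\log_2 d$ relays. For general codes, we show that the maximum is $2\log_2 d+\log_2\log_2 d+O(1)$ under passive attacks, and we determine it exactly for infinitely many $d$. When Eve chooses the edges adaptively, it is exactly $\lfloor\log_2(d-1)\rfloor$, whether or not she replaces the symbols that she reads. When she replaces symbols on edges fixed in advance, it is $2\log_2 d+O(\log\log d)$, but it falls to at most $\lfloor\log_2(d-1)\rfloor$ if every relay operation is one-to-one.

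## I. Introduction

Secure network coding protects a message from an adversary, Eve, who has access to some of the edges of a network [1]. Hayashi and Cai [2] studied it on the one-hop relay network. Two edges enter a deterministic relay, two edges leave it, and Eve attacks one edge on each side. The message and the symbol on each edge belong to one alphabet of size $d$. A code is *imperfectly secure* when Eve cannot recover the message with probability one.

The paper [2] showed that no scalar linear code has this property, while a non-linear code has it already for $d=2$. If Eve may replace the symbol that she reads, which is called an active attack, a secure code exists exactly when $d\ge3$. Such codes come from pairs of anti-Latin squares. The same threshold holds when Eve chooses her second edge adaptively [3], [4]. Later papers widened the single relay by giving it more outputs [5] or more inputs [6].

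The conclusion of [2] proposes extending the analysis to networks with more layers. For a chain of $\ell$ deterministic relays, the known result is asymptotic. Cai and Hayashi [3] (see also [4, Theorem 2]) showed that the secrecy capacity is $2^{-\ell}$ times the capacity of one edge. This value is positive for every $\ell$, because the relays may process arbitrarily long blocks. It leaves the following question unanswered.

*For a given alphabet size, how many relays can an imperfectly secure code cross?*

We call this number the *range*. For a linear code, even a vector linear one, the converse argument of [3] limits it to $\log\log d$. Throughout the paper, logarithms have base 2. We prove four facts about general codes, which Table I compares with the earlier results.

1. Under passive attacks, the range is $2\log d+\log\log d+O(1)$. Our bounds coincide when $d=2^m$ and $m+1$ is a power of 2.
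2. Under adaptive attacks, with or without replacement, $\ell$ relays can be crossed if and only if $d\ge 2^\ell+1$. The condition $d\ge3$ is the case $\ell=1$.
3. Under active attacks on fixed edges, the range is at least $2\log d-5$.
4. If all relay operations are one-to-one, active attacks on fixed edges force $d\ge2^\ell+1$. The resulting bound on $\ell$ is attained when $d$ is a power of 2.

**Table I. Comparison with existing results**

| | Relays | Setting | Result |
|---|---|---|---|
| [2], [3], [4] | one | single transmission | smallest alphabet |
| [5], [6] | one, with more edges | single transmission | extremal numbers of outputs |
| [3] | any number | unbounded block length | capacity |
| This paper | any number | single transmission | range as a function of $d$ |

The systematic anti-Latin codes of [2] and the orthogonal pairs of [5] are one-to-one. Facts 3 and 4 show that this restriction, which costs nothing for one relay, costs asymptotically half of the range in a long chain. To reach the full range against an active Eve, the relays have to discard information.

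Imperfect security is a weak requirement. On a long chain little more is possible, since some passive attack always leaves Eve an equivocation of at most $2^{-\ell}\log d$. When $d$ is a power of 2, we attain a quarter of this bound for every $\ell$ smaller than the passive range. Hence the optimal equivocation follows the capacity formula within a constant factor until just before it becomes exactly zero.

Several of our tools have earlier sources. Lemma 1 is the two-edge case of the converse argument in [3]. Its use in Lemma 2 resembles the usual entropy proof of the edge-isoperimetric inequality for the cube. The hooks in Section IV have the shape of the symbol classes of the squares in [2]. Detecting manipulation and erasing the state in response are standard ideas in cryptography [7], [8], and the controlled exchange in Section VI is the gate of Fredkin and Toffoli [9]. All proofs below are self-contained.

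Section II formulates the problem, and Section III recalls the entropy bound and its consequence for linear codes. Sections IV, V and VI treat passive, adaptive and active attacks, respectively. Section VII concludes.

## II. Formulation

Let $\mathcal X$ be an alphabet of size $d\ge2$, one of whose elements is denoted by $0$. The network is a chain consisting of Alice, relays $1,\dots,\ell$, and Bob. Consecutive nodes are joined by two edges, numbered 1 and 2. These pairs of edges form layers $0,\dots,\ell$. The pair of symbols sent into layer $i$ is $Y_i=(Y_{i,1},Y_{i,2})\in\mathcal X^2$.

The message $M$ is uniform on $\mathcal X$. A code consists of a stochastic encoder from $M$ to $Y_0$, deterministic maps $\varphi_1,\dots,\varphi_\ell:\mathcal X^2\to\mathcal X^2$, and a decoder $\psi:\mathcal X^2\to\mathcal X$. Relay $i$ obtains $Y_i$ by applying $\varphi_i$ to the pair that it receives. The code is *reversible* when every $\varphi_i$ is a bijection.

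Eve visits the layers in order. In layer $i$, she selects an edge $w_i\in\{1,2\}$, reads $Z_i=Y_{i,w_i}$, and passes on a symbol $Z_i'$ in its place. Her *view* is $(Z_0,\dots,Z_\ell)$. There are four attack models.

- **Passive.** The word $w=(w_0,\dots,w_\ell)$ is fixed, and $Z_i'=Z_i$.
- **Active.** The word $w$ is fixed, and $Z_i'$ is a function of $Z_0,\dots,Z_i$.
- **Adaptive.** The edge $w_i$ is a function of $Z_0,\dots,Z_{i-1}$, and $Z_i'=Z_i$.
- **Adaptive and active.** Both kinds of dependence are allowed.

A code is *imperfectly secure* in a model, or *secure* for short, when it satisfies the following conditions.

**(B1)** (Recoverability) Without replacement, $\psi(Y_\ell)=M$ with probability one.

**(B2)** (Secrecy) Under no attack in the model is $M$ a function of Eve's view.

We denote the largest $\ell$ admitting a secure code by $R_{\rm pas}(d)$, $R_{\rm act}(d)$, $R_{\rm ada}(d)$ and $R_{\rm ada+act}(d)$, respectively. The value $\ell=0$ is always possible with the encoder
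$$Y_0=(M+L,\,L),\tag{1}$$
where $\mathcal X$ is regarded as an abelian group and $L$ is a uniform scramble variable independent of $M$. A secure code stays secure when the last relay is moved into the decoder. Hence every $\ell$ up to the range is possible.

A *source pair* is a value of $Y_0$ with positive probability. By (B1), it determines the message. An attack fails to recover $M$ if and only if two source pairs with different messages produce the same view. We always check (B2) in this form.

## III. Leaked information and linear code

For a word $p=(p_0,\dots,p_i)$, let $Z_p=(Y_{0,p_0},\dots,Y_{i,p_i})$ be the corresponding passive view.

**Lemma 1** (cf. [3]). *Let $Y_0$ have any distribution, and let $M=\psi(Y_\ell)$ be computed without replacement. Then*
$$\sum_{w\in\{1,2\}^{\ell+1}}H(M|Z_w)\le H(Y_0).\tag{2}$$
*In particular, $\min_w H(M|Z_w)\le2^{-\ell}\log d$.*

*Proof.* For any random variable $U$,
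$$
\begin{aligned}
H(Y_i|U,Y_{i,1})+H(Y_i|U,Y_{i,2})
&=H(Y_{i,2}|U,Y_{i,1})+H(Y_{i,1}|U,Y_{i,2})\\
&\le H(Y_{i,2}|U,Y_{i,1})+H(Y_{i,1}|U)=H(Y_i|U).
\end{aligned}
$$
Put $T_i=\sum_{p\in\{1,2\}^{i+1}}H(Y_i|Z_p)$. Taking $U$ constant gives $T_0\le H(Y_0)$. For $i\ge1$, taking $U=Z_p$ gives
$$T_i\le\sum_{p\in\{1,2\}^{i}}H(Y_i|Z_p)\le T_{i-1},$$
because $Y_i$ is a function of $Y_{i-1}$. The left side of (2) is at most $T_\ell$, which proves (2). The last claim follows from $H(Y_0)\le2\log d$. ∎

Now let $\mathcal X=\mathbb F_q^n$. Suppose that the encoder is $\mathbb F_q$-linear in $M$ and a uniform scramble vector, and that the relays are $\mathbb F_q$-linear. Then each $H(M|Z_w)$ is an integer multiple of $\log q$. Thus (B2) and (2) require $n\ge2^\ell$.

Conversely, use the encoder (1), and assign a pattern $\sigma(u)\in\{0,1\}^\ell$ to each coordinate $u\in\{1,\dots,n\}$, so that each pattern occurs at least $\lfloor n/2^\ell\rfloor$ times. Relay $i$ exchanges the $u$-th coordinates of its two inputs when $\sigma_i(u)=1$. Given $w$, consider the coordinates for which $\sigma_i(u)=1$ holds exactly when $w_i\ne w_{i-1}$. In such a coordinate, Eve sees only one of $M_u+L_u$ and $L_u$. Hence
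$$H(M|Z_w)\ge\lfloor n/2^\ell\rfloor\log q.\tag{3}$$

Therefore, the passive range of linear codes is $\lfloor\log n\rfloor$, which is at most $\log\log d$. This is the baseline for what follows.

## IV. Analysis with passive attacks

This section is devoted to the following theorem.

**Theorem 1.** *For every $d\ge2$,*
$$2\log d+\log\log d-5<R_{\rm pas}(d)\le2\log d+\log\log d-1.\tag{4}$$
*For $d=2^m$,*
$$2m+\lfloor\log(m+1)\rfloor-2\le R_{\rm pas}(2^m)\le2m+\lfloor\log m\rfloor-1.\tag{5}$$
*The two bounds in (5) differ by at most one, and they coincide when $m+1$ is a power of 2.*

For example, $R_{\rm pas}(2)=1$, $R_{\rm pas}(8)=6$ and $R_{\rm pas}(128)=15$.

### A. Construction of the code

To reach the lower bound, we must defeat on the order of $d^2\log d$ words $w$ with only $d^2$ source pairs. We regard the source pairs as the vertices of a family of cubes, and let each edge of a cube defeat one word. The first layers determine the direction of this edge. A relay then merges all even vertices of each cube, and the remaining layers determine the odd endpoint.

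Let $d=2^m$, and put
$$t=\lfloor\log(m+1)\rfloor,\qquad k=2^t,\qquad h=2^{k-2}.$$
Thus $2\le k\le m+1$. We construct a code with $t+2m-1$ layers.

**Step (1): Encoder.** Identify $\mathcal X$ with $\mathbb F_2^m$. Alice chooses $(x,c)\in\mathbb F_2^k\times\mathbb F_2^{2m-k}$ uniformly subject to
$$M=(x_1+\dots+x_k,\ c_1,\dots,c_{m-1}).\tag{6}$$
This makes sense because $2m-k\ge m-1$. The resulting $(x,c)$ is uniform on its $d^2$ values. We call $x$ even or odd according to its parity.

**Step (2): Layers $0,\dots,t-1$.** Fix a bijection $j\mapsto(\gamma_0(j),\dots,\gamma_{t-1}(j))$ from $\{1,\dots,k\}$ to $\{1,2\}^t$. In layer $i$, the bit $x_j$ is carried by the edge other than $\gamma_i(j)$. Edge 1 also carries the first half of $c$, and edge 2 carries the second half. Each edge carries $k/2+(2m-k)/2=m$ bits, and $Y_i$ determines $(x,c)$.

**Step (3): Hooks.** Regard $\mathcal X^2$ as a $d\times d$ array whose rows are indexed by the symbol on edge 1. A *hook* consists of a corner cell, $h$ further cells in its row, and $h$ further cells in its column. We call these two sets of $h$ cells the row arm and the column arm.

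A $2h\times2h$ array contains $h$ disjoint hooks. For $0\le s<h$, take the corner $(s,s)$ and the arms
$$\{(s,h+u):0\le u<h\},\qquad\{(h+u,s):0\le u<h\}.$$
Since $2h=2^{k-1}$ divides $d$, the whole array contains $h(d/2h)^2=2^{2m-k}$ disjoint hooks. We assign one of them, $K_c$, to each value of $c$.

**Step (4): Layers $t,\dots,t+2m-2$.** For odd $x$, define
$$\lambda(x,c)=(x_1,\dots,x_{k-1},\ c_1+x_1,\dots,c_{2m-k}+x_1)\in\mathbb F_2^{2m-1}.$$
As $x$ runs through the odd vectors, $(x_1,\dots,x_{k-1})$ runs through $\mathbb F_2^{k-1}$. Hence $\lambda$ has two properties.

- It is a bijection from $\{(x,c):x\text{ odd}\}$ to $\mathbb F_2^{2m-1}$.
- For fixed $c$ and $r$, the coordinate $\lambda_r(x,c)$ takes each of its two values for exactly $h$ odd vectors $x$.

By the second property, for each $r=1,\dots,2m-1$ we can choose a map $\pi_r$ that acts as follows for every $c$.

- All $(x,c)$ with $x$ even go to the corner of $K_c$.
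- Those with $x$ odd and $\lambda_r(x,c)=0$ go bijectively to the row arm of $K_c$.
- Those with $x$ odd and $\lambda_r(x,c)=1$ go bijectively to the column arm of $K_c$.

Layer $t-1+r$ carries $\pi_r(x,c)$.

**Step (5): Recoverability.** We have $\pi_r(x,c)=\pi_r(x',c')$ if and only if $c=c'$ and either $x=x'$ or both $x$ and $x'$ are even. This condition does not depend on $r$. Together with Step (2), it shows that the content of each layer is a function of the content of the preceding layer. So the required relay maps exist, and we define them arbitrarily on unused inputs. The last layer determines $c$ and the parity of $x$. By (6), condition (B1) holds.

**Step (6): Secrecy.** Fix a word $w\in\{1,2\}^{t+2m-1}$. Choose $j$ with $\gamma_i(j)=w_i$ for all $i<t$. Choose $(x,c)$, with $x$ odd, such that $\lambda_r(x,c)=0$ exactly when $w_{t-1+r}=1$. Let $x'$ be $x$ with its $j$-th bit flipped. Then $(x,c)$ and $(x',c)$ have different messages.

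In the first $t$ layers, Eve never reads the $j$-th bit. In layer $t-1+r$, the cell $\pi_r(x',c)$ is the corner of $K_c$. The cell $\pi_r(x,c)$ is in the same row if she reads edge 1, and in the same column if she reads edge 2. Thus the two views agree, and (B2) holds.

The code has $t+2m-2$ relays, which proves the lower bound in (5). For $m=1$, it is the binary code of [2].

For general $d$, use this code on a subalphabet of size $2^m$, where $m=\lfloor\log d\rfloor$. Each remaining message $z$ is sent as $(z,z)$ in every layer. Conditions (B1) and (B2) still hold. Since $m>\log d-1$ and $t>\log(m+1)-1>\log\log d-1$, we obtain the lower bound in (4).

### B. Upper bound of the range

**Lemma 2.** *Fix $\varphi_1,\dots,\varphi_\ell$, $\psi$, and a set $S$ of $N$ values of $Y_0$. Suppose that, for every $w\in\{1,2\}^{\ell+1}$, two elements of $S$ with different decoded messages give the same passive view $Z_w$. Then*
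$$2^{\ell+2}\le N\log N.$$

*Proof.* Let $Y_0$ be uniform on $S$. For a given $w$, let $U$ be the indicator that $Y_0$ is one of the two elements in the assumption. Given $U=1$, the view is constant and $M$ takes two values with equal probability. Therefore,
$$H(M|Z_w)\ge H(M|Z_w,U)\ge 2/N.$$
Summing over $w$ and using (2), we obtain $2^{\ell+1}\cdot2/N\le\log N$. ∎

For a secure code, take $S$ to be the set of source pairs. Since $N\le d^2$, we obtain $2^{\ell+1}\le d^2\log d$. This gives the upper bounds in (4) and (5), and completes the proof of Theorem 1.

### C. Leaked information of the code

The construction also leaves Eve nearly the largest possible equivocation.

**Corollary 1.** *Let $d=2^m$ and $0\le\ell\le2m+\lfloor\log(m+1)\rfloor-2$. There is a code with $\ell$ relays that satisfies (B1) and, for every passive attack $w$,*
$$H(M|Z_w)\ge\tfrac14\,2^{-\ell}\log d.$$

By Lemma 1, this is optimal within a factor of 4.

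*Proof.* If $\ell+1<t$, then $2^\ell\le m$. The linear code in (3) gives $H(M|Z_w)\ge\lfloor m/2^\ell\rfloor\ge m/2^{\ell+1}$.

If $\ell+1\ge t$, use layers $0,\dots,\ell$ of the code in Section IV-A. A word $w$ has $2^{t+2m-2-\ell}$ extensions to the full length. For each extension, Step (6) gives a set $\{(x,c),(x',c)\}$ on which $Z_w$ is constant and $M$ takes two values. These sets are disjoint, because they have the same $j$ and different odd elements. Conditioning on which of them, if any, contains Alice's choice, we obtain
$$H(M|Z_w)\ge\frac{2\cdot2^{t+2m-2-\ell}}{2^{2m}}=\frac k2\,2^{-\ell}>\frac m4\,2^{-\ell}.\qquad∎$$

## V. Analysis with adaptive attacks

For adaptive attacks, the range can be determined for every alphabet size.

**Theorem 2.** *For every $d\ge2$,*
$$R_{\rm ada}(d)=R_{\rm ada+act}(d)=\lfloor\log(d-1)\rfloor.$$

### A. Construction of the code

For $a\in\mathcal X$, write $\langle a\rangle_1=(0,a)$ and $\langle a\rangle_2=(a,0)$, so that edge $j$ carries $0$ in $\langle a\rangle_j$. Fix $b\ge1$, and give each message $a$ a *route* $\rho(a)=(\rho_1(a),\dots,\rho_b(a))\in\{1,2\}^b$. The route of $0$ is irrelevant. Define relay maps $\theta_1,\dots,\theta_b$ by
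$$\theta_r(0,a)=\theta_r(a,0)=\langle a\rangle_{\rho_r(a)},\qquad
\theta_r(y,y')=(0,0)\ \text{ if }y\ne0\text{ and }y'\ne0.$$
We say that the last $b$ layers of a code form a *routing segment* when the relays between them are $\theta_2,\dots,\theta_b$. The next lemma is used again in Section VI.

**Lemma 3.** *Consider a code that ends with a routing segment, and fix an adaptive and active attack. Let $\Sigma\subset\mathcal X$ contain $0$ and satisfy $\rho(\Sigma\setminus\{0\})=\{1,2\}^b$. Suppose that we can choose, for each $a\in\Sigma$, a source pair with message $a$ so that the following conditions hold under the attack.*

**(C1)** *All the chosen source pairs give the same view before the segment.*

**(C2)** *For the source pair with message $a$, the pair sent into the first layer of the segment is $\langle a\rangle_{\rho_1(a)}$.*

*Then the attack fails to recover $M$.*

*Proof.* Continue the common view by $b$ zeros. Let $s_1,\dots,s_b$ be the edges that Eve selects along this continuation, and let $z_1',\dots,z_b'$ be the symbols that she passes on.

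First, assume that $z_r'=0$ for all $r<b$. Choose $a\in\Sigma\setminus\{0\}$ with $\rho(a)=(s_1,\dots,s_b)$. For both messages $0$ and $a$, Eve reads $0$ throughout the segment. So the two views agree.

Otherwise, let $r<b$ be the first index with $z_r'\ne0$. At least two routes begin with $s_1,\dots,s_r$. Choose distinct $a,a'\in\Sigma\setminus\{0\}$ with such routes. For both messages, Eve reads $0$ in the first $r$ layers of the segment. The next relay receives two non-zero symbols and outputs $(0,0)$. From then on the two transmissions are identical, so the two views agree. ∎

Now let $\ell\ge1$ and $d\ge2^\ell+1$. Put $b=\ell$, and choose $\rho$ so that it maps $\mathcal X\setminus\{0\}$ onto $\{1,2\}^\ell$. Alice sends $\langle M\rangle_1$ or $\langle M\rangle_2$ with equal probability, and $\varphi_i=\theta_i$. Condition (B1) is clear.

Fix an adaptive and active attack. The source pairs $\langle a\rangle_{w_0}$, $a\in\mathcal X$, all give $Z_0=0$. If Eve replaces this reading by a non-zero symbol, relay 1 outputs $(0,0)$ for each of the $d-1\ge2$ non-zero messages, and the attack fails. Otherwise, Lemma 3 applies with $\Sigma=\mathcal X$. Hence $R_{\rm ada+act}(d)\ge\lfloor\log(d-1)\rfloor$.

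### B. Upper bound of the range

Assume that $d\le2^\ell$, and consider any code satisfying (B1). We give an adaptive attack without replacement such that, after layer $i$, at most $2^{\ell-i}$ values of $Y_i$ are consistent with Eve's view. For $i=0$, reading either edge suffices.

Suppose that this holds after layer $i-1$. Since relay $i$ is deterministic, the set $B$ of possible values of $Y_i$ has at most $2^{\ell-i+1}$ elements. Let $\alpha$ be the largest number of elements of $B$ in one row, and let $\beta$ be the largest number in one column. A row and a column share only one cell, so
$$\alpha+\beta\le|B|+1\le2^{\ell-i+1}+1.$$
Thus $\min(\alpha,\beta)\le2^{\ell-i}$. Eve reads edge 1 if $\alpha\le\beta$, and edge 2 otherwise. This completes the induction.

After layer $\ell$, she knows $Y_\ell$ and applies $\psi$. Therefore, security against adaptive attacks requires $d\ge2^\ell+1$. Since $R_{\rm ada+act}(d)\le R_{\rm ada}(d)$, Theorem 2 follows.

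## VI. Analysis with active attacks

For one relay, active and adaptive attacks lead to the same threshold. For long chains, the comparison depends on whether the relays may discard information, as the next two theorems show.

**Theorem 3.** *For every $d\ge2$,*
$$2\log d-5\le R_{\rm act}(d)\le2\log d+\log\log d-1.$$

**Theorem 4.** *A reversible code that is secure against active attacks satisfies $\ell\le\lfloor\log(d-1)\rfloor$. When $d=2^m$, this bound is attained by a reversible code that is secure even against adaptive and active attacks. For the same alphabet, there is a reversible code with $\ell=2m-2$ that is secure against passive attacks.*

### A. Construction of a code with erasing relays

The upper bound in Theorem 3 follows from Theorem 1. For $d\le8$, the lower bound follows from Theorem 2. Hence we assume that $d\ge9$.

Let $b\ge2$ be the largest integer such that $p=2^{b-1}$ satisfies $3p+3\le d$. Then
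$$2p\le d-1\le6p+1\le(2p)^2.\tag{7}$$
We construct a code with $2b$ layers. Alice guesses the edges that Eve uses in the first $b$ layers, and the last $b$ layers form a routing segment.

**Step (1): Sets of messages.** By (7), there is a surjection $\rho:\mathcal X\setminus\{0\}\to\{1,2\}^b$ whose fibers have at most $2p=2^b$ elements. Hence we can choose sets $\Sigma_c$, indexed by $c=(c_0,\dots,c_{b-1})\in\{1,2\}^b$, that cover $\mathcal X$ and that each consist of $0$ and one element of every fiber. Thus $|\Sigma_c|=2p+1$.

**Step (2): Blocks.** Choose disjoint sets $I,J\subset\mathcal X$ with $|I|=p$ and $|J|=2p+3$. Choose pairwise disjoint two-element sets $P_z\subset J$ for $z\in I$. The *row blocks* and the *column blocks* are
$$\{z\}\times(J\setminus P_z)\quad\text{and}\quad(J\setminus P_z)\times\{z\}\qquad(z\in I).$$
These $2p$ blocks are disjoint, and each has $2p+1$ cells. A cell is *legal* when it belongs to a block. The blocks have the following property.

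**(D)** If the constant coordinate $z$ of a block is changed to any $z'\ne z$, at least two of its cells become illegal.

By symmetry, it is enough to check (D) for a row block. If $z'\in I$, then $P_{z'}\subset J\setminus P_z$, and the two cells $(z',y)$ with $y\in P_{z'}$ are illegal. If $z'\notin I$, none of the resulting cells has a coordinate in $I$, so all of them are illegal.

**Step (3): Code.** For each $i=0,\dots,b-1$, choose a bijection $c\mapsto B_i(c)$ onto the set of blocks such that $B_i(c)$ is a row block exactly when $c_i=1$. Choose also bijections $\tau_i(c,\cdot):\Sigma_c\to B_i(c)$.

Alice selects $c$ uniformly among the words with $M\in\Sigma_c$, and sends $\tau_0(c,M)$. For $1\le i\le b$, a legal input of relay $i$ has a unique expression $\tau_{i-1}(c,a)$. On this input, the relay outputs $\tau_i(c,a)$ if $i<b$, and $\langle a\rangle_{\rho_1(a)}$ if $i=b$. On every illegal input, it outputs $(0,0)$. Layers $b,\dots,2b-1$ form a routing segment. Condition (B1) holds by construction.

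**Step (4): Secrecy.** Fix an active attack with word $w$, and put $c=(w_0,\dots,w_{b-1})$. Consider the source pairs $\tau_0(c,a)$ with $a\in\Sigma_c$, which have distinct messages. As long as Eve has changed nothing, she reads the constant coordinate of $B_i(c)$ in layer $i<b$. So she acts in the same way for all these source pairs.

Suppose that her first change occurs in a layer $i<b$. By (D), relay $i+1$ outputs $(0,0)$ for two of these source pairs, and their complete views agree. If she makes no change in these layers, then (C1) and (C2) hold with $\Sigma=\Sigma_c$, and Lemma 3 applies. In both cases the attack fails.

By (7), $2^b\ge(d-2)/3\ge d/4$. The code therefore has $2b-1\ge2\log d-5$ relays, which proves Theorem 3.

### B. Upper bound for reversible codes

We prove the first claim of Theorem 4, using only attacks in which Eve always passes on $0$. Let $\kappa_j:\mathcal X^2\to\mathcal X^2$ replace the $j$-th coordinate by $0$. For $s=(s_1,\dots,s_\ell)\in\{1,2\}^\ell$, define
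$$F_s=\kappa_{s_\ell}\circ\varphi_\ell\circ\dots\circ\kappa_{s_1}\circ\varphi_1 .$$

Consider the attack with word $(1,s_1,\dots,s_\ell)$ and $Z_i'=0$ for all $i$. Since the code is secure, two distinct source pairs give the same view. Let $u_s$ and $v_s$ be their images under $\kappa_1$. The two source pairs have the same first coordinate, so $u_s$ and $v_s$ are distinct elements of $\{0\}\times\mathcal X$. We claim that
$$F_s(u_s)\ne F_s(v_s),\qquad F_{s'}(u_s)=F_{s'}(v_s)\quad\text{for all }s'\ne s.\tag{8}$$

For the first relation, follow the two transmissions. Distinct inputs of $\varphi_i$ give distinct outputs, by reversibility. These outputs agree on edge $s_i$, because the views agree. Hence they differ on the other edge, and they remain distinct after $\kappa_{s_i}$.

For the second relation, let $i$ be the first index with $s_i'\ne s_i$. The computations of $F_s$ and $F_{s'}$ coincide up to and including $\varphi_i$. The two outputs of $\varphi_i$ agree on edge $s_i$, and $\kappa_{s_i'}$ erases the other edge. So they are equal from then on.

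Now form the multigraph on the $d$ vertices $\{0\}\times\mathcal X$ with one edge $\{u_s,v_s\}$ for each $s$. By (8), $F_s$ takes different values at the two ends of edge $s$, and equal values at the two ends of every other edge. Therefore, edge $s$ lies on no cycle. The multigraph is a forest, and so $2^\ell\le d-1$.

### C. Construction of reversible codes

Let $\mathcal X=\mathbb F_2^m$, and use the encoder (1). Every element of $\mathcal X^2$ is then a source pair. Each relay below is its own inverse and preserves the sum of its two inputs. Hence both codes are reversible and satisfy (B1).

*Adaptive and active attacks.* For $i=1,\dots,m-1$, relay $i$ exchanges bits $i+1,\dots,m$ of its two inputs if their $i$-th bits differ, and does nothing otherwise.

Fix an attack. For $i=0,\dots,m-1$, we find $2^{m-i}$ source pairs with distinct messages and the following two properties.

- They give the same readings in layers $0,\dots,i$.
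- Their symbols on the unread edge of layer $i$ agree in the first $i$ bits, and run through all values in the last $m-i$ bits.

For $i=0$, take all source pairs with $0$ on edge $w_0$. Given such a set for $i<m-1$, both $Z_i'$ and $w_{i+1}$ are the same for all its members. Keep the half whose $(i+1)$-th bit on the unread edge makes relay $i+1$ exchange if and only if $w_{i+1}\ne w_i$. The remaining $m-i-1$ free bits then lie on the unread edge of layer $i+1$, and all other bits of $Y_{i+1}$ are the same throughout this half. This completes the induction.

For $i=m-1$, two source pairs remain. Hence the code is secure with $m-1=\lfloor\log(d-1)\rfloor$ relays.

*Passive attacks.* Number the first $m-1$ bits of the two symbols from $1$ to $2m-2$. For $i=1,\dots,2m-2$, relay $i$ exchanges the last bits of the two symbols if bit number $i$ equals 1, and does nothing otherwise.

Given $w$, choose a source pair in which bit number $i$ equals 1 exactly when $w_i\ne w_{i-1}$. The last bit of the symbol that is unread in layer 0 is then never read. Flipping it changes the message but not the view. This completes the proof of Theorem 4.

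**Remark 1.** The encoder (1), which is used in [2], also halves the range under active attacks, even with irreversible relays. Consider a secure code with this encoder and $\ell\ge1$. Let Eve read edge 1 of layer 0, replace its symbol by $0$, and remain passive afterwards. For every choice of her later edges, two distinct pairs $(0,y)$ and $(0,y')$ must give the same readings in layers $1,\dots,\ell$. The $d$ pairs $(0,y)$ are source pairs with distinct messages. Hence Lemma 2 applies to layers $1,\dots,\ell$ with $S=\{\varphi_1(0,y):y\in\mathcal X\}$ and $N=d$. It gives $\ell\le\log d+\log\log d-1$.

## VII. Conclusion

We have studied how many deterministic relays an imperfectly secure code can cross when each layer has two edges and Eve attacks one of them. Table II summarizes the results.

**Table II. Range over the multi-hop relay network**

| Code | Attack | Range | $d=128$ |
|---|---|---|---|
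| linear over $\mathbb F_q$, $d=q^n$ | passive | $\lfloor\log n\rfloor$ | 2 (for $q=2$) |
| arbitrary | passive | $2\log d+\log\log d+O(1)$ | 15 |
| arbitrary | active | $2\log d+O(\log\log d)$ | between 11 and 15 |
| reversible | active | at most $\lfloor\log(d-1)\rfloor$, with equality for $d=2^m$ | 6 |
| arbitrary | adaptive, with or without replacement | $\lfloor\log(d-1)\rfloor$ | 6 |

In every attack model, non-linear codes reach exponentially farther than linear codes. Adaptive choice of the edges asymptotically halves the range. Replacement of symbols halves it for reversible codes, but costs only $O(\log\log d)$ relays when the relays may erase.

Two gaps remain. For general $d$, the bounds in (4) leave up to four possible values of $R_{\rm pas}(d)$. Also, we have not determined the second-order term of $R_{\rm act}(d)$. The code of Section IV gains the term $\log\log d$ by leaving Eve only two candidates at an early layer, whereas the detection in Section VI-A uses many candidates. It is open whether $R_{\rm pas}(d)-R_{\rm act}(d)$ is bounded.

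## References

[1] N. Cai and R. W. Yeung, "Secure network coding on a wiretap network," *IEEE Trans. Inf. Theory*, vol. 57, no. 1, pp. 424–435, 2011.

[2] M. Hayashi and N. Cai, "Secure network code over one-hop relay network," arXiv:2003.12223.

[3] N. Cai and M. Hayashi, "Secure network code for adaptive and active attacks with no-randomness in intermediate nodes," arXiv:1712.09035.

[4] M. Hayashi, "Secure network coding with adaptive and active attack," arXiv:2311.10297.

[5] E. Aoyama, S. Hasegawa, M. Hayashi, and T. Sagara, "Mutually orthogonal anti-Latin squares," arXiv:2608.30082.

[6] X. Niu, Z. Hao, X. Ge, and Z. Tian, "Zero-error relay coding and erasure recovery: The anti-Latin hypercube method," arXiv:2612.42231.

[7] R. Cramer, Y. Dodis, S. Fehr, C. Padró, and D. Wichs, "Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors," in *Proc. EUROCRYPT*, 2008.

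[8] Y. Ishai, M. Prabhakaran, A. Sahai, and D. Wagner, "Private circuits II: Keeping secrets in tamperable circuits," in *Proc. EUROCRYPT*, 2006.

[9] E. Fredkin and T. Toffoli, "Conservative logic," *Int. J. Theor. Phys.*, vol. 21, pp. 219–253, 1982.
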